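# A Sharp Threshold on Mean Self-Weights for the Distributed Subgradient Method over Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the distributed subgradient method for minimizing a sum of $n$ convex Lipschitz functions when the weight matrices are independent and identically distributed. Lobel and Ozdaglar proved convergence for doubly stochastic weights that are connected in the mean and whose self-weights are bounded below almost surely. We ask whether a bound on the mean self-weights is enough, and show that for $n\ge4$ the critical value is $1-1/n$. If the mean matrix is doubly stochastic and irreducible and its diagonal exceeds this value, then under standard diminishing stepsizes the cost of every estimate converges almost surely to the optimal cost, even if the products of the weights never approach consensus. For every smaller value, we construct a star network and scalar piecewise linear costs on which, for every such stepsize rule and almost every initial point, the cost of the averaged estimates tends to infinity with positive probability. For odd $n$, divergence also occurs with smooth costs in the plane, for every value below $1-2/n$.**

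## I. Introduction

When agents optimize over an unreliable network, the designer seldom knows the joint law of the links. What can be measured is the weight that each agent gives to each other agent on average. It is therefore useful to know which guarantees follow from the mean weights alone.

Lobel and Ozdaglar [8] analyzed the subgradient method of Nedić and Ozdaglar [11] with i.i.d. weight matrices and arbitrarily correlated links. They require connectivity only in the mean. Two of their hypotheses, however, must hold almost surely: the matrices are doubly stochastic, and each agent gives weight at least $\gamma>0$ to its own estimate. The first has since been relaxed to a condition on the mean. In this paper, we determine how far the second can be relaxed in the same way.

More specifically, suppose that every mean self-weight is at least $\theta$. For $n\ge4$, we show that the convergence theorem of [8] remains true if $\theta>1-1/n$ and is false if $\theta<1-1/n$. In particular, no $\theta<1$ works for all network sizes. The same threshold decides whether, within the original model of [8], the constant stepsize error bound can be made independent of $\gamma$.

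The threshold has a simple explanation. An agent that swaps estimates with a neighbor applies a subgradient computed at the old estimate to the new one. We arrange for a single distant estimate to intercept, with probability $p$, the corrections meant for the other $n-1$. It outruns them when $p>(1-p)/(n-1)$, that is, when $p>1/n$. Our convergence proof shows that no mechanism does better.

The closest convergence results rely on the weights producing consensus. Duchi *et al.* [3], Morral *et al.* [10] and Koloskova *et al.* [7] assume a mean-square contraction. Aghajan and Touri [1] allow dependent weights that are column stochastic only in expectation, but keep almost sure self-loops. For products of random matrices, Touri and Nedić [12] weaken the self-weight bound to $E[A_{ii}A_{ij}]\ge\gamma E[A_{ij}]$. All these conditions fail when agents only swap estimates, a case that our convergence theorem includes.

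It is known that evaluating the gradient before mixing can cause instability when a constant stepsize is too large (Tu and Sayed [13], Yuan *et al.* [14]). Our examples diverge with vanishing stepsizes and a mean matrix close to the identity. If the subgradient were evaluated after the swap, each estimate would instead follow a Markov incremental method (Johansson *et al.* [6]).

Section II describes the model, and Section III introduces the networks used in the examples. Section IV proves an error bound without consensus. Section V constructs the examples. Section VI derives the main theorems, and Section VII lists what remains open.

**Basic Notation:** We write $x'$ for the transpose, $\|x\|$ for the Euclidean norm, $x^+=\max\{x,0\}$, and $1\{\cdot\}$ for an indicator. A matrix is *stochastic* if it is nonnegative with unit row sums, and *doubly stochastic* if its transpose is also stochastic. Inequalities between vectors are componentwise.

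## II. The Model

Agents $1,\dots,n$, with $n\ge2$, minimize $f=\sum_i f_i$, where each $f_i:\mathbb R^m\to\mathbb R$ is convex. Starting from deterministic points $x_i(0)$, they use the update of [8],

$$x_i(k+1)=\sum_{j=1}^nA_{ij}(k)x_j(k)-\alpha(k)d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)).\tag{1}$$

The stepsizes are deterministic, positive and nonincreasing throughout. The subgradients are chosen before $A(k)$ is drawn, so they are measurable with respect to $\mathcal F_k=\sigma(A(0),\dots,A(k-1))$. The averaged estimates are

$$\tilde x_i(k)=\frac{\sum_{t=0}^k\alpha(t)x_i(t)}{\sum_{t=0}^k\alpha(t)}.$$

**Assumption 1 (Costs).** *All subgradients of every $f_i$ have norm at most $L$, and $f$ attains its minimum $f^*$ at some point $x^*$.*

We let $R=\max_i\|x_i(0)-x^*\|$.

**Assumption 2 (Diminishing Stepsize).** *$\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.*

### A. Assumptions on the Network

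**Assumption 3 (Mean Weights).** *The $A(k)$ are i.i.d. stochastic matrices, and $\tilde A=E[A(k)]$ is doubly stochastic and irreducible.*

The model of [8] adds that, with probability 1, $A(k)$ is doubly stochastic and

$$A_{ii}(k)\ge\gamma>0\quad\text{for all }i.\tag{2}$$

Under these hypotheses, Theorem 1 of [8] states that for every $i$,

$$\lim_kE[f(\tilde x_i(k))]=f^*,\qquad \liminf_kf(\tilde x_i(k))=f^*\ \text{ a.s.}\tag{3}$$

We do not assume (2). Our bounds use two parameters of the mean matrix. The first is

$$\delta=1-n\max_{i\ne j}\tilde A_{ij}.$$

It is positive whenever $\min_i\tilde A_{ii}>1-1/n$. The second is $H\ge1$, the largest expected hitting time between two states of the Markov chain with transition matrix $\tilde A$.

## III. Exchange Networks

An *exchange network* is a law satisfying Assumption 3 under which $A(k)$ is a symmetric permutation matrix. At each step, some disjoint pairs of agents swap estimates.

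We view the estimates as $n$ *tokens* moving among the agents. Let $\pi_k(a)$ be the agent holding token $a$ at time $k$, with $\pi_0(a)=a$, and let $y_a(k)=x_{\pi_k(a)}(k)$. Then (1) becomes

$$y_a(k+1)=y_a(k)-\alpha(k)\,d_{\pi_{k+1}(a)}(k).\tag{4}$$

Thus a token that moves receives the subgradient computed for the token that it displaces. For each $a$, the sequence $\pi_k(a)$ is an irreducible Markov chain with uniform stationary law.

The next lemma is the standard Poisson equation argument of stochastic approximation (see [9]).

**Lemma 1.** *Let $\xi_t$ be an irreducible finite Markov chain, and let $g$ have stationary mean $\bar g$. There is a constant $C$ such that, for every initial state and stepsize sequence,*

$$E\sup_k\Big|\sum_{t<k}\alpha(t)(g(\xi_t)-\bar g)\Big|\le C\Big(\sum_t\alpha(t)^2\Big)^{1/2}.$$

*Proof.* Let $P$ be the transition matrix and solve $g-\bar g=w-Pw$. Then

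$$g(\xi_t)-\bar g=[w(\xi_t)-w(\xi_{t+1})]+[w(\xi_{t+1})-Pw(\xi_t)].$$

By summation by parts, the first bracket contributes at most $2\alpha(0)\max|w|$. The second is a bounded martingale difference, and Doob's inequality applies. ∎

**Lemma 2.** *Consider an exchange network under Assumption 2. Almost surely on the event that the first coordinate of one token tends to $+\infty$ and those of the others are bounded below, the first coordinate of every $\tilde x_i(k)$ tends to $+\infty$.*

*Proof.* By Lemma 1, the $\alpha$-weighted fraction of time that any given token spends at agent $i$ tends to $1/n$ almost surely. ∎

## IV. Analysis of the Method without Consensus

In this section Assumptions 1 and 3 hold. After translating and subtracting constants, we take $x^*=0$ and $f_i(0)=0$.

The estimates need not approach one another. The first lemma shows that a convex Lipschitz function nevertheless has nearly the same expected time average at all agents.

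**Lemma 3.** *Let $\varphi$ be convex and $L$-Lipschitz with $\varphi(0)=0$, and let $U_j=\sum_{t=0}^k\alpha(t)E[\varphi(x_j(t))]$. Then $|U_j-U_l|\le Hb$ for all $j,l$, where*

$$b=2\alpha(0)LR+2L^2\sum_{t=0}^k\alpha(t)^2.$$

*Proof.* Put $u_j(t)=E[\varphi(x_j(t))]$. Convexity and the independence of $A(t)$ from $\mathcal F_t$ give

$$u(t+1)\le\tilde Au(t)+\alpha(t)L^2\mathbf 1.$$

Hence

$$(I-\tilde A)U\le\sum_{t=0}^k\alpha(t)\big(u(t)-u(t+1)\big)+L^2\sum_{t=0}^k\alpha(t)^2\,\mathbf 1.$$

The first sum equals $\alpha(0)u(0)-\sum_{t=1}^{k+1}w_tu(t)$, where $w_t=\alpha(t-1)-\alpha(t)$ for $t\le k$ and $w_{k+1}=\alpha(k)$. These weights are nonnegative, and $\sum_{t>r}w_t=\alpha(r)$. By (1),

$$|u_j(t)|\le LR+L^2\sum_{r<t}\alpha(r).$$

It follows that $U\le\tilde AU+b\mathbf 1$.

Let $Z_t$ be the chain with transition matrix $\tilde A$ started at $j$. Then $U_{Z_t}+bt$ is a submartingale. Stopping it when $Z_t$ first reaches $l$ gives $U_j\le U_l+Hb$. ∎

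Now suppose that $\delta>0$, and put $\lambda=1-\delta$. For $x=(x_1,\dots,x_n)$ with average $\bar x$, define

$$V(x)=\sum_i\|x_i\|^2-\lambda n\|\bar x\|^2,$$

so that $0\le V(x)\le\sum_i\|x_i\|^2$. Frasca and Hendrickx [4] use a related form for linear averaging, with a positive coefficient on the squared average. The negative coefficient here offsets the subgradients that are applied to the wrong estimate.

**Lemma 4.** *If $\delta>0$, then*

$$E[V(x(k+1))\mid\mathcal F_k]\le V(x(k))-2\alpha(k)\sum_{i,j}\Big(\tilde A_{ij}-\frac\lambda n\Big)f_i(x_j(k))+nL^2\alpha(k)^2.$$

*Proof.* Condition on $\mathcal F_k$ and drop the time index. Since $\tilde A$ is doubly stochastic, Jensen's inequality gives

$$E\sum_i\|(Ax)_i\|^2\le\sum_i\|x_i\|^2,\qquad E\|\overline{Ax}\|^2\ge\|\bar x\|^2.$$

Thus $EV(Ax)\le V(x)$. Expanding the quadratic form,

$$EV(Ax-\alpha d)\le V(x)-2\alpha\sum_id_i'\sum_j\Big(\tilde A_{ij}-\frac\lambda n\Big)x_j+nL^2\alpha^2.$$

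For $j\ne i$, the number $c_{ij}=\lambda/n-\tilde A_{ij}$ is nonnegative by the definition of $\delta$. Moreover,

$$\sum_j\Big(\tilde A_{ij}-\frac\lambda n\Big)x_j=\delta x_i+\sum_{j\ne i}c_{ij}(x_i-x_j).$$

By the subgradient inequality, the inner product of this vector with $d_i$ is at least

$$\delta f_i(x_i)+\sum_{j\ne i}c_{ij}\big(f_i(x_i)-f_i(x_j)\big)=\sum_j\Big(\tilde A_{ij}-\frac\lambda n\Big)f_i(x_j).\qquad∎$$

**Proposition 1.** *Let Assumptions 1 and 3 hold, with $\delta>0$. For every agent $l$ and every $k$,*

$$\sum_{t=0}^k\alpha(t)E[f(x_l(t))-f^*]\le\frac n{2\delta}\Big(R^2+4H\alpha(0)LR+5HL^2\sum_{t=0}^k\alpha(t)^2\Big).\tag{5}$$

*Proof.* Let $U^i$ be the vector of Lemma 3 for $\varphi=f_i$. Summing Lemma 4 over time gives

$$2\sum_{i,j}\Big(\tilde A_{ij}-\frac\lambda n\Big)U^i_j\le nR^2+nL^2\sum_{t=0}^k\alpha(t)^2.$$

Both $\sum_j\tilde A_{ij}U^i_j$ and $\frac\lambda n\sum_jU^i_j+\delta U^i_l$ are convex combinations of the entries of $U^i$. By Lemma 3, they differ by at most $Hb$. The left side above is therefore at least $2\delta\sum_iU^i_l-2nHb$, which yields (5). ∎

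## V. Construction of Divergent Examples

### A. Scalar Costs on a Star

Let $n\ge4$. In a *star exchange network*, agent $n$ is the hub and the other agents are leaves. At each step exactly one move occurs. *Move $j$*, with probability $p_j>0$, swaps the tokens of leaf $j$ and the hub. The *idle* move, with probability $p_0>0$, swaps nothing. The nonzero off-diagonal entries of $\tilde A$ are $p_1,\dots,p_{n-1}$.

We assume that $p:=p_1>1/n$, or equivalently $(n-1)p>1-p$. Choose an integer $N\ge5$ so large that $\eta=1/N$ and $s=n-3-\eta$ satisfy

$$\frac sn\Big(\frac{(n-1)p}{1-p}-1\Big)>5\eta.$$

Put

$$\ell=10N,\qquad q=\Big(\min_{0\le j<n}p_j\Big)^\ell,\qquad B=\frac{\ell+1}q.$$

Then choose $M\ge2$ so large that

$$\rho:=\frac sn\Big(\frac{(n-1)p}{1-p+2nB/M}-1\Big)-5\eta>0,\qquad\frac{2nB}{(1-p)M}\le\min\Big\{\frac12,\frac sn\Big\}.\tag{6}$$

For a constant $K\ge\ell$, to be fixed last, define

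$$\begin{aligned}f_1(x)&=M(-x)^++5\eta(x-K)^+,\\ f_j(x)&=|x|\qquad(2\le j\le n-1),\\ f_n(x)&=-(1+\eta)x.\end{aligned}\tag{7}$$

Then $f(0)=0$ and $f(x)\ge s|x|$, so Assumption 1 holds with $L=M$.

We take $d_i(k)$ to be the right derivative. This choice is immaterial for almost every initial point. Indeed, each estimate differs from an initial estimate by a finite sum of stepsizes times slopes, so no kink is ever visited if the initial estimates avoid a countable set.

In the rest of this subsection, we assume that

$$\sum_k\alpha(k)^2\le1,\quad\text{one token starts above }3K,\quad\text{and the others start in }[-1,1].\tag{8}$$

We call the first token the *leader*, with value $y_*$, and the others *followers*. In step $k$, no token falls by more than $\alpha(k)\le1$ or rises by more than $M\alpha(k)$.

A *firing* occurs at time $k$ if $x_1(k)<0$. The token that agent 1 holds at time $k+1$ then receives a *kick* of $M\alpha(k)$. The firing is *regular* if step $k-1$ was move 1 and $x_1(k-1)\ge K$. The first lemma shows that the slope at the hub prevents essentially all other firings.

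**Lemma 5.** *Every token satisfies $y_a(k)\ge-3$ for all $k$. The sum of $\alpha(k)$ over all irregular firings is at most $2+4nN$.*

*Proof.* Put

$$z_a(k)=y_a(k)+\alpha(k)1\{\pi_k(a)\ne n\},\qquad D_a(k)=(-z_a(k))^+,$$

and $\Delta(k)=\alpha(k)-\alpha(k+1)$. There are three cases for step $k$.

- If the token ends at the hub, $z_a$ rises by at least $\eta\alpha(k)$.
- If it moves from the hub to a leaf, $z_a$ falls by at most $\Delta(k)$.
- If it stays at a leaf, then either $y_a(k)<0$ and $z_a$ falls by at most $\Delta(k)$, or $y_a(k)\ge0$ and $z_a(k+1)\ge-\Delta(k)$.

In every case,

$$D_a(k+1)\le D_a(k)+\Delta(k).\tag{9}$$

Since $D_a(0)\le1$, we obtain $D_a\le2$ and $y_a\ge-3$.

Call step $k$ *exceptional* if $x_n(k+1)<0$, or if agent 1 keeps its token and $x_1(k+1)<0$. In the first case, (9) holds with slack at least $\eta\alpha(k)$ for the token ending at the hub. In the second case, $x_1(k)<-M\alpha(k)$. The token at agent 1 then has $D_a(k)>\alpha(k)$ and rises by $M\alpha(k)$, so (9) holds with slack at least $\alpha(k)$. Summing (9) over tokens and steps shows that the exceptional stepsizes sum to at most $2n/\eta=2nN$.

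Consider an irregular firing at time $k\ge2$. If agent 1 kept its token in step $k-1$, that step is exceptional. Otherwise $x_1(k-1)<K$, so $d_1(k-1)\le0$ and $x_n(k-1)\le x_1(k)<0$. Then step $k-2$ is exceptional. The bound follows because $\alpha$ is nonincreasing. ∎

Let $\tau\le\infty$ be the first time at which the leader is at most $2K$ or some follower is at least $K$. For a finite integer interval $J=[k_1,k_2)$ with $k_2\le\tau$, define

$$\Lambda(J)=\sum_{t\in J}\alpha(t),\qquad F(J)=\sum_{t\in J}\alpha(t)1\{x_1(t)<0\},$$

$$W(J)=\sum_{t\in J}\alpha(t)1\{x_j(t)<0\text{ for some }2\le j\le n-1\}.$$

We write $O^*(1)$ for a term whose absolute value is bounded, simultaneously for all such $J$, by a random variable with expectation at most a constant. The constant may depend on the network, $N$ and $M$. It may not depend on $K$, or on the stepsizes and initial estimates allowed by (8). By Doob's inequality, $\sum_{t\in J}\alpha(t)\zeta(t)=O^*(1)$ for martingale differences with $|\zeta(t)|\le1$.

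The next lemma shows that followers do not wait long near zero before a firing occurs. It is essential that $B$ does not depend on $M$.

**Lemma 6.** *$W(J)\le BF(J)+O^*(1)$.*

*Proof.* Let $\kappa=\eta/(2\ell)$, and call $t$ *steady* if $\alpha(t+\ell)\ge(1-\kappa)\alpha(t)$. The stepsizes at the other times sum to at most

$$\kappa^{-1}\sum_t\big(\alpha(t)-\alpha(t+\ell)\big)\le\ell/\kappa.$$

Suppose that $t<\tau$ is steady and that a token $a$ at one of the leaves $2,\dots,n-1$ is negative. We prescribe at most $\ell$ moves that produce a firing. The leader remains above $2K-\ell\ge K$ during these moves. We measure the value of $a$ in units of $\alpha(t)$.

1. In at most three moves, bring the leader to agent 1 and then $a$ to the hub. The value $w$ of $a$ is now less than 4. If $w<0$, move 1 produces a firing, so assume $w\ge0$.

2. Choose $h\in\{0,\dots,N-1\}$ with $w+h\eta\in[\eta,2\eta)$ modulo 1. Idle $h$ times, make move 2, and idle until $a$ is first negative. The token reaches leaf 2 with value at most $2N+3$. It then falls by at least $1/2$ per step, so this last wait takes at most $4N+7$ steps.

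3. Make move 2 and then move 1.

These stages take at most $5N+12\le\ell$ moves. In stage 2, each increment differs by at most $2\kappa$ from its nominal value, which is $1+\eta$ at the hub and $\pm1$ at the leaf. The accumulated error is less than $2\kappa\ell=\eta$. Hence the first negative value lies in $(0,3\eta)$ modulo 1. It is also at least $-1$, so it is less than $-1+3\eta$.

In stage 3, token $a$ reaches the hub with value less than $4\eta$. It then displaces the leader at agent 1, where its value is less than $4\eta-5\eta(1-\kappa)<0$. This is a firing.

Let $\chi(t)$ indicate the supposition made about $t$, and let $\psi(t)$ indicate a firing in $[t,t+\ell]$. We have shown that $E[\psi(t)\mid\mathcal F_t]\ge q\chi(t)$. Along each residue class modulo $\ell$, the variables $\psi(t)-E[\psi(t)\mid\mathcal F_t]$ are martingale differences. Therefore

$$qW(J)\le\sum_{t\in J}\alpha(t)\psi(t)+O^*(1)\le(\ell+1)\big(F(J)+2\ell\big)+O^*(1).$$

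The last inequality uses $\alpha\le1$ and $\sum_t(\alpha(t)-\alpha(t+r))\le\ell$ for $0\le r\le\ell$. ∎

**Proposition 2.** *There is a $K$, depending only on the network, $N$ and $M$, with the following property. Whenever (8) holds, with probability at least $1/2$,*

$$y_*(k)\ge2K+\rho\sum_{t<k}\alpha(t)\quad\text{for all }k.$$

*Proof.* At a regular firing before time $\tau$, the token just displaced from agent 1 is the leader, which is now at the hub. The kick goes to the leader if the next move is move 1, an event of conditional probability $p$. Otherwise it goes to the negative token at agent 1. By Lemma 5 and Doob's inequality, the kicks during $J$ therefore total $pMF(J)+O^*(1)$ for the leader and $(1-p)MF(J)+O^*(1)$ for the followers.

Let $g=(0,1,\dots,1,-1-\eta)$, whose entries sum to $s$. By (7),

$$-d_i=-g_i+M\,1\{i=1,\ x_1<0\}+2\cdot1\{2\le i<n,\ x_i<0\}-5\eta\,1\{i=1,\ x_1\ge K\}.$$

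By (4) and Lemma 1, the term $-g_i$ contributes $-(s/n)\Lambda(J)+O^*(1)$ to each token. Write $y_*(J)$ for the increment of the leader over $J$, and $Y(J)$ for the total increment of the followers. We obtain

$$y_*(J)\ge pMF(J)-(s/n+5\eta)\Lambda(J)+O^*(1),\tag{10}$$

$$Y(J)\le(1-p)MF(J)+2nW(J)-\tfrac{(n-1)s}n\Lambda(J)+O^*(1).\tag{11}$$

Since no token falls by more than $\alpha(t)$ in step $t$, we also have

$$Y(J)\ge(1-p)MF(J)-n\Lambda(J)+O^*(1).\tag{12}$$

*The leader rises.* Take $J=[0,k)$ with $k\le\tau$. Lemma 5 gives $Y(J)\ge-4n$. By (11) and Lemma 6,

$$(1-p+2nB/M)\,MF(J)\ge\tfrac{(n-1)s}n\Lambda(J)+O^*(1).$$

Substituting in (10) yields $y_*(k)\ge3K+\rho\Lambda(J)+O^*(1)$.

*The followers stay low.* Up to and including time $\tau$, the followers lie in $[-3,K+M]$. Thus (12) gives, for every $J$,

$$(1-p)MF(J)\le n\big(K+\Lambda(J)\big)+O^*(1).$$

By Lemma 6 and (6),

$$2W(J)\le K/2+(s/n)\Lambda(J)+O^*(1).$$

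Fix a follower $a$ and a time $k\le\tau$. Let $J=[k_1,k)$ be the longest such interval, possibly empty, on which $y_a\ge0$. Then $y_a(k_1)\le M$, and $a$ receives no kick from a regular firing in $J$. Hence

$$y_a(k)\le M-(s/n)\Lambda(J)+2W(J)+O^*(1)\le K/2+O^*(1).$$

*Choice of $K$.* We have found a random variable $\Xi\ge0$ with $E\Xi\le C_0$, where $C_0$ does not depend on $K$, such that for all finite $k\le\tau$ and all followers $a$,

$$y_*(k)\ge3K+\rho\sum_{t<k}\alpha(t)-\Xi,\qquad y_a(k)\le K/2+\Xi.$$

Take $K=\max\{\ell,4C_0\}$. With probability at least $1/2$, we have $\Xi<K/2$. On that event these inequalities rule out $\tau<\infty$, and the claim follows. ∎

### B. Smooth Costs in the Plane

The preceding example uses overshooting at a kink. The next one shows that smoothness does not remove the obstruction.

**Proposition 3.** *Let $n\ge3$ be odd, let $0\le\theta<1-2/n$, and fix stepsizes satisfying Assumption 2. There exist an exchange network with $\min_i\tilde A_{ii}\ge\theta$, convex $C^\infty$ costs on $\mathbb R^2$ satisfying Assumption 1, and a nonempty open set of initial points from which, with probability at least $1/2$, $f(\tilde x_i(k))\to\infty$ for every $i$.*

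*Proof.* Identify the agents and tokens with $\mathbb Z_n$. Put $h=(n-1)/2$, and let $|a|\in\{0,\dots,h\}$ be the circular distance from $a$ to 0. Let $p=2/n$ and $0<\varepsilon<1-p-\theta$. At each step we apply:

- the reflection $i\mapsto-i$, with probability $p$;
- a reflection $i\mapsto c-i$ with $c$ uniform, with probability $\varepsilon$;
- the identity otherwise.

This is an exchange network with $\tilde A_{ii}\ge\theta$. The configuration $\pi_k$ is an irreducible random walk on the dihedral group.

*Velocities.* Suppose for the moment that agent $i$ uses a fixed vector $g^t(b)$, with $t=2i$, whenever it holds token $b$. We take

$$g^t(b)=\big(\sigma-1\{|b|=|t|\},\ |b|\big)\quad(b\ne0),\qquad g^t(0)=\big(\sigma+\varepsilon/n,\ \mu_{|t|}\big),$$

where $\sigma,\mu_0,\dots,\mu_h$ are chosen below.

In stationarity, the agent $i$ that receives token $a$ is uniform. Its previous token is $a$ under the identity, $a\pm2i$ with an independent fair sign under the first reflection, and an independent uniform token under the random reflection. Since $g^t=g^{-t}$, the mean increment of token $a$ per unit stepsize is

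$$v_a=-\frac1n\Big(\Gamma_a+\frac\varepsilon n\sum_{t,b}g^t(b)\Big),\qquad\Gamma_a=\sum_t\big[(1-p-\varepsilon)g^t(a)+p\,g^t(a+t)\big].$$

Note that $\Gamma_a=\Gamma_{-a}$ and $\sum_a\Gamma_a=(1-\varepsilon)\sum_{t,b}g^t(b)$.

For $a\ne0$, the only unknown in the second coordinate of $\Gamma_a$ is $\mu_{|a|}$, with coefficient $p$. Choose $\mu_1,\dots,\mu_h$ to make these coordinates vanish. Then do the same for $\Gamma_0$ using $\mu_0$, whose coefficient is $1-\varepsilon$. Every $v_a$ now has second coordinate zero.

The first coordinate of $\Gamma_a$ is

$$\begin{cases}(1-p-\varepsilon)(n\sigma-2)+p(n\sigma-1+\varepsilon/n),&a\ne0,\\(1-p-\varepsilon)(n\sigma+\varepsilon)+p(n\sigma-n+1+\varepsilon/n),&a=0.\end{cases}$$

Using $pn=2$, we find $v_0-v_a=(\nu,0)$ for all $a\ne0$, where $\nu=\varepsilon(1+p+\varepsilon)/n>0$. The average of the $v_a$ has first coordinate $-\sigma+(2n-2-\varepsilon)/n^2$. Hence the choice

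$$\sigma=\frac{2n-2-\varepsilon-n\nu}{n^2}\in(0,1)$$

gives $v_0=(\nu,0)$ and $v_a=0$ for $a\ne0$.

*Costs.* With $t=2i$, let $f_i(u,z)$ be $\sigma u$ plus the maximum of the functions

$$\beta z-\tfrac{\beta^2}2-1\{\beta=|t|\}u\quad(\beta=1,\dots,h),\qquad\tfrac\varepsilon nu+\mu_{|t|}z-K',\qquad|z|-K',\qquad-u-K'.$$

This function is convex and Lipschitz, and it is coercive because $0<\sigma<1$. For $K'$ large, piece $\beta$ is the unique maximum near $(0,\beta)$. For $u_0$ large, the piece containing $\mu_{|t|}$ is the unique maximum on $\{u\ge u_0-1,\ |z|\le1\}$.

Convolve each $f_i$ with a smooth probability density of small support. The resulting costs are smooth, convex, Lipschitz and coercive. For some $r>0$, their gradients equal $g^t(b)$ within distance $2r$ of $(0,|b|)$ for $b\ne0$, and $g^t(0)$ within distance $2r$ of the ray $\{(u,0):u\ge u_0\}$. Replacing $f_i(x)$ by $\omega f_i(x/\omega)$ dilates these regions by $\omega$ and preserves the gradients.

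*Divergence.* Start token 0 within $\omega r$ of $(\omega u_0,0)$, and each token $b\ne0$ within $\omega r$ of $(0,\omega|b|)$. Apply Lemma 1 to the chain $(\pi_k,\pi_{k+1})$. For $\omega$ large, with probability at least $1/2$, the process driven by the fixed vectors satisfies

$$\Big\|y_a(k)-y_a(0)-v_a\sum_{t<k}\alpha(t)\Big\|<\omega r\quad\text{for all }a,k.$$

On this event every token stays in its region, so by induction the process coincides with (1). Lemma 2 and coercivity complete the proof. ∎

## VI. Convergence and Divergence Theorems

We begin with diminishing stepsizes.

**Theorem 1.** *Let the Costs, Diminishing Stepsize and Mean Weights assumptions hold [cf. Assumptions 1–3], and suppose that $\tilde A_{ij}<1/n$ for all $i\ne j$. Then, for every $i$, $E[f(\tilde x_i(k))]\to f^*$, and with probability 1,*

$$f(x_i(k))\to f^*\quad\text{and}\quad f(\tilde x_i(k))\to f^*.$$

*Proof.* The right side of (5) is bounded in $k$. By convexity, $E[f(\tilde x_i(k))]-f^*$ is at most this bound divided by $\sum_{t\le k}\alpha(t)$, which proves the first claim.

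Let $S(k)=\max_if(x_i(k))-f^*$. By (5), $\sum_k\alpha(k)S(k)<\infty$ almost surely. By (1) and convexity,

$$S(k+1)\le S(k)+nL^2\alpha(k).$$

These two facts imply $S(k)\to0$ by a standard argument (see [2]). Indeed, suppose that $S(k)\ge2\epsilon$ for infinitely many $k$. For each such $k$, let $k'$ be the least index with $nL^2\sum_{k'\le t<k}\alpha(t)\le\epsilon$. Then $k'\to\infty$ and $S\ge\epsilon$ on $[k',k)$. Hence, for large $k$,

$$\sum_{t\ge k'}\alpha(t)S(t)\ge\epsilon\Big(\frac\epsilon{nL^2}-\alpha(k'-1)\Big),$$

contradicting summability. Convexity then gives $f(\tilde x_i(k))\to f^*$. ∎

For example, take any connected graph with more than $n$ edges, and at each step swap the estimates across one uniformly chosen edge. Theorem 1 applies, although every product of the weights is a permutation matrix.

**Theorem 2.** *Let $n\ge4$, and consider any star exchange network with $\max_{j\ge1}p_j>1/n$. There are piecewise linear costs on $\mathbb R$ satisfying Assumption 1 such that, for every stepsize sequence satisfying Assumption 2 and almost every initial point,*

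$$P\big(f(\tilde x_i(k))\to\infty\text{ for all }i\big)>0,\qquad E[f(\tilde x_i(k))]\to\infty\ \text{ for all }i.$$

*If the agents use right derivatives, this holds for every initial point.*

*Proof.* Relabel the leaves so that $p_1>1/n$, and use the costs (7) with $K$ from Proposition 2. As noted after (7), it suffices to treat right derivatives. We steer the system into the situation (8).

Under repeated idling, each leaf $2\le j<n$ satisfies

$$|x_j(k+1)|\le\max\{|x_j(k)|-\alpha(k),\ \alpha(k)\},$$

so $x_j(k)\to0$. Meanwhile $x_n(k)\to\infty$.

Idle until $|x_2(k)|\le1/2$, $\alpha(k)\le1/(4M)$ and $\sum_{t\ge k}\alpha(t)^2\le1$. Moves 2 and 1 then place a token with value in $[-1,1]$ at agent 1, and further idling keeps it in that interval. Idle until all leaves are in $[-1,1]$ and $x_n>3K$.

This finite sequence of moves has positive probability, and (8) holds for the process restarted at its end. Proposition 2 and Lemmas 2 and 5 give the first claim. The second follows from Fatou's lemma, since $f\ge0$. ∎

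Theorems 1 and 2 decide every star exchange network with $n\ge4$ and $\max_{j\ge1}p_j\ne1/n$. They also give our main result.

**Theorem 3 (Threshold).** *Let $n\ge4$ and $0\le\theta<1$. In the model of [8], replace the almost sure bound (2) by $\min_i\tilde A_{ii}\ge\theta$.*

*(a) If $\theta>1-1/n$, then (3) holds in every dimension. It suffices that the weights be doubly stochastic in the mean.*

*(b) If $\theta<1-1/n$, then both conclusions in (3) can fail, even with $m=1$ and symmetric weights.*

*Proof.* In (a), $\tilde A_{ij}\le1-\theta<1/n$ for $i\ne j$, so Theorem 1 applies. For (b), choose $p_1\in(1/n,1-\theta)$, and choose $p_2,\dots,p_{n-1}$ so small that $p_0>\theta$. Every mean self-weight is at least $p_0$, and Theorem 2 applies. ∎

Our last result concerns networks that satisfy all the hypotheses of [8]. Theorem 2 of [8] bounds the error for a constant stepsize $\alpha$, with a constant that blows up as $\gamma\to0$. We say that $\tilde A$ *admits a $\gamma$-free bound* if there is a $C$ such that

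$$E[f(\tilde x_i(k))]-f^*\le C\Big(\frac{R^2}{\alpha(k+1)}+\alpha L^2\Big)\tag{13}$$

for all $i,k,\alpha$, all initial points, all costs satisfying Assumption 1, and all doubly stochastic laws with mean $\tilde A$ that satisfy (2) for some $\gamma>0$.

**Theorem 4.** *Every irreducible doubly stochastic $\tilde A$ with $\delta>0$ admits a $\gamma$-free bound, with $C=4nH/\delta$. For $n\ge4$, the mean of a star exchange network with $\delta<0$ admits none.*

*Proof.* The first claim follows from (5), convexity and $2\alpha LR\le R^2+\alpha^2L^2$.

For the second, let $P_j$ be the matrix of move $j$. For $0<\gamma<p_0$, let $A(k)=\gamma I+(1-\gamma)P_j$ with probability $p_j/(1-\gamma)$, and let $A(k)=I$ otherwise. This law has symmetric weights, satisfies (2), and has the same mean as the exchange network.

Use the costs of Theorem 2. Fix $k$ and put $\alpha=(2k+2)^{-1/2}$. Choose initial estimates as in (8), with $R\le4K$, from which the exchange network visits no kink up to time $k$. There are finitely many sequences of $k$ moves, and the derivatives are locally constant along each. Hence $E[f(\tilde x_i(k))]$ converges, as $\gamma\to0$, to its value for the exchange network. A $\gamma$-free bound would therefore hold for that network too.

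Extend the stepsizes beyond time $k$ so that (8) holds. Proposition 2, Lemma 5 and $f(x)\ge s|x|$ give

$$\sum_iE[f(\tilde x_i(k))]\ge\frac s2\Big(\frac{\rho\alpha k}2-3n\Big).$$

This tends to infinity with $k$, while the right side of (13) tends to zero. ∎

## VII. Conclusions

For $n\ge4$, the almost sure self-weight assumption of [8] can be replaced by a bound on the mean self-weights when that bound exceeds $1-1/n$, and cannot when it is smaller. Above the threshold, the mean matrix alone guarantees convergence, and the weights need not produce consensus. Below it, rare pairwise swaps can drive the cost to infinity.

We have not decided the boundary value $\theta=1-1/n$, and the matching example requires $n\ge4$. For smooth costs with $m\ge2$ and odd $n$, our results place the threshold between $1-2/n$ and $1-1/n$ without determining it. It also remains open which mean matrices with an off-diagonal entry above $1/n$ guarantee convergence for every law.
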